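# On the Number of Maximal Finitely Identifiable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning from positive data by learners that need not be recursive. For every finite $m$, a class identifiable with at most $m$ mind changes extends to a maximal such class, and the number of its maximal extensions is either finite or $2^{\aleph_0}$. We give an exact criterion separating the two cases. For $m=0$, that is, for finite identification, this proves a conjecture of de Jongh and Vargas-Sandoval. For $m=0$ we also show that every positive integer occurs as the number of maximal extensions, that some maximal extension delays the fastest learner by at most one new datum, and that an oracle provides effective maximal extensions for all recursively identifiable classes exactly when it computes the Halting Problem.

---

A learner becomes certain of a language when the data exclude all its competitors. A finite sample with this effect is a *definite finite tell-tale set* (DFTT; Lange & Zeugmann, 1992; Mukouchi, 1992). Certainty is thus relative to a class of possibilities. Each language added to the class is one more competitor, and may spoil the tell-tales of the others.

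Gierasimczuk (2010, Chapter 6; see also Gierasimczuk & de Jongh, 2013) fixes the class and optimizes the learning. She studies minimal DFTTs and the *fastest learner*, who answers as soon as a DFTT has appeared. One may also optimize the class, by adding languages until any further one would make certainty unattainable. We call the result a *maximal extension*, and ask:

1. does every identifiable class have a maximal extension;
2. how many maximal extensions can it have;
3. what does a maximal extension cost, in data and in computation?

The closest earlier work is that of de Jongh and Vargas-Sandoval (2019). They show that maximal finitely identifiable classes exist for positive data but not for complete data, and that a recursively identifiable class may lack a recursively identifiable maximal extension. They conjecture that every class finitely identifiable from positive data has either finitely many or uncountably many maximal extensions, where the extensions are not required to have recursive learners. They verify this for classes of finite languages of equal size.

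We prove the conjecture, with continuum many in place of uncountably many. The proof covers every finite level of the mind change hierarchy, of which finite identification is the lowest. There are two obstacles. First, identifiability is not preserved under increasing unions, because the added languages may converge to an infinite language of the class. So Zorn's Lemma does not apply, and choices that are harmless separately need not be harmless together. Second, a countable partial order can have exactly $\aleph_0$ maximal antichains, as an infinite chain shows. We will see that either obstacle can arise only if there are long intervals of addable finite languages. Such intervals yield continuum many extensions by themselves.

We proceed as follows. Section 1 recalls a characterization of bounded mind changes. Section 2 shows how to complete a class using finite languages only. Section 3 proves the dichotomy, determines the possible values for finite identification, and shows that maximal classes disappear at infinite ordinal bounds. Section 4 returns to fastest and recursive learning.

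## 1 Basic Definitions and Characterization

A *language* is any subset of $\mathbb N$, and a *class* is a set of languages. A *text* for $S$ is an infinite sequence listing exactly the elements of $S$, with repetitions and pauses allowed. We write $\mathrm{set}(\sigma)$ for the set of numbers in a finite sequence $\sigma$. A *learner* maps each finite sequence to a language, its *answer*, or to $\uparrow$, meaning no answer. Until Section 4 nothing is assumed to be recursive.

**Definition 1.1.** *Let $m\in\mathbb N$. A class $\mathcal C$ is* $m$-identifiable *if there is a learner that, on every text for every $S\in\mathcal C$, gives at least one answer, changes its answer at most $m$ times, and settles on $S$.*

Thus $0$-identifiability is finite identifiability without the requirement of recursiveness.

**Definition 1.2.** *A* ranking *of $\mathcal C$ is a function $r:\mathcal C\to\{0,\dots,m\}$ such that every $S\in\mathcal C$ has a finite subset $D$, called a* tell-tale *of $S$ for $r$, satisfying*
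$$T\in\mathcal C,\quad T\ne S,\quad D\subseteq T\quad\Longrightarrow\quad r(T)<r(S).$$

For $m=0$ a tell-tale is contained in no other member of the class, so it is a DFTT. The following characterization is known. We include a proof to fix the conventions.

**Theorem 1.3** (Luo & Schulte, 2006; for $m=0$ compare Mukouchi, 1992). *A class is $m$-identifiable iff it has a ranking.*

*Proof.* ($\Rightarrow$) Fix a learner and $S\in\mathcal C$. Consider the initial segments of texts for $S$ on which the latest answer is $S$. Choose one, $\sigma$, with the largest number $k$ of mind changes, and put $r(S)=m-k$ and $D=\mathrm{set}(\sigma)$. If $D\subseteq T\in\mathcal C$ and $T\ne S$, then $\sigma$ extends to a text for $T$. On this text the learner reaches $T$ after more than $k$ changes. Hence $r(T)<r(S)$.

($\Leftarrow$) Fix tell-tales $D_S$. Answer $S$ on $\sigma$ if $D_S\subseteq\mathrm{set}(\sigma)\subseteq S$, and give no answer if there is no such $S$. Two languages cannot both qualify, since each would have smaller rank than the other. Every change of answer lowers the rank. On a text for $S$, the answer is $S$ once $D_S$ has appeared. □

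We will use four immediate consequences of Definition 1.2.

- If $S\subsetneq T$ are members, then $r(T)<r(S)$.
- A ranking restricts to a ranking of any subclass.
- Distinct members cannot share a tell-tale, so an $m$-identifiable class is countable.
- The pointwise minimum of all rankings is a ranking: for $S$, take a tell-tale from a ranking that attains the minimum at $S$. We call it the *least ranking*.

**Definition 1.4.** *An* extension *of an $m$-identifiable class $\mathcal C$ is an $m$-identifiable class $\mathcal D\supseteq\mathcal C$. It is* maximal *if it has no extension other than itself.*

**Example 1.5.** Let $S$ be the set of even numbers and let $X_n=\{0,2,\dots,2n\}\cup\{2n+1\}$. Each class $\{S,X_0,\dots,X_n\}$ is $0$-identifiable. Their union is not, because every finite subset of $S$ lies in some $X_n$. Adding languages one at a time in an arbitrary order may therefore fail in the limit.

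## 2 Completing a Class

Throughout Sections 2, 3.1 and 3.2 we fix $m$ and an $m$-identifiable class $\mathcal C$ with least ranking $\rho$. Let $\mathcal F_0$ be the set of finite members of $\mathcal C$. A *chain* is a nonempty finite family linearly ordered by inclusion.

### 2.1 Admissible Families

The infinite members of $\mathcal C$ limit the length of the chains that can lie below them.

**Definition 2.1.** *The* capacity *of a finite set $X$ is*
$$c(X)=\min\big(\{m+1\}\cup\{m-\rho(S)\mid S\in\mathcal C\text{ infinite},\ X\subseteq S\}\big).$$
*A chain $X_1\subsetneq\dots\subsetneq X_t$ of finite sets is* overlong *if $t>c(X_t)$. A family $\mathcal F$ of finite sets is* admissible *if it includes $\mathcal F_0$ and has no overlong chain.*

Note that $X\subseteq Y$ implies $c(X)\le c(Y)$. A subfamily of an admissible family is admissible as long as it includes $\mathcal F_0$.

**Lemma 2.2.** *Let $\mathcal D$ be an extension of $\mathcal C$ with ranking $r$. If $X_1\subsetneq\dots\subsetneq X_t$ are finite members of $\mathcal D$, then*
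$$t\le c(X_t)-m+r(X_1).$$
*In particular, the finite members of $\mathcal D$ form an admissible family.*

*Proof.* We have $r(X_t)\ge0$, and $r(X_t)>r(S)\ge\rho(S)$ for every infinite $S\in\mathcal C$ containing $X_t$. Hence $r(X_t)\ge m+1-c(X_t)$. Ranks decrease along the chain, so $r(X_t)\le r(X_1)-t+1$. Combining these inequalities gives the claim. □

The next lemma is our test for inserting a single set.

**Lemma 2.3.** *Let $\mathcal D$ be an extension of $\mathcal C$ with ranking $r$. Let $\mathcal F$ be admissible, let $Z$ be finite, and let $0\le j\le m$. Assume that:*

1. *every member of $\mathcal C\cup\mathcal F$ that properly contains $Z$ belongs to $\mathcal D$ and has $r$-value less than $j$;*
2. *every chain in $\mathcal F$ consisting of proper subsets of $Z$ has at most $m-j$ elements.*

*Then $\mathcal F\cup\{Z\}$ is admissible.*

*Proof.* Only chains through $Z$ need checking. Such a chain has at most $m+1-j$ elements up to and including $Z$.

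Suppose $Z$ is its top. By (1), every infinite $S\in\mathcal C$ containing $Z$ has $\rho(S)\le r(S)<j$. So $c(Z)\ge m+1-j$, and the chain is not overlong.

Otherwise let $Y_1\subsetneq\dots\subsetneq Y_t$ be the part above $Z$. By (1) and Lemma 2.2, $t\le c(Y_t)-m+j-1$. The whole chain then has at most $c(Y_t)$ elements. □

It follows that a new infinite language always leaves room for many finite ones.

**Lemma 2.4.** *Let $\mathcal D$ be an extension of $\mathcal C$, let $\mathcal F$ be its family of finite members, and let $T\in\mathcal D\setminus\mathcal C$ be infinite. There is a finite $D\subseteq T$ such that, for every finite $Z$ with $D\subseteq Z\subseteq T$, we have $Z\notin\mathcal F$ and $\mathcal F\cup\{Z\}$ is admissible.*

*Proof.* Take a ranking $r$ of $\mathcal D$ and a tell-tale $D$ of $T$, and put $j=r(T)$. Members of $\mathcal C\cup\mathcal F$ that contain $Z$ have rank less than $j$. Members of $\mathcal F$ contained in $T$ have rank greater than $j$, so a chain of them has at most $m-j$ elements. Thus $Z\notin\mathcal F$, and Lemma 2.3 applies. □

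### 2.2 Tame Families and Existence

In Example 1.5 the family of all $X_n$ is admissible for $\mathcal C=\{S\}$. So admissibility is not sufficient, and we need a condition on how the added sets approach the infinite languages. Let $h_{\mathcal F}(X)$ be the largest number of elements in a chain of members of $\mathcal F$ contained in $X$, and $0$ if there is no such chain.

**Definition 2.5.** *An admissible family $\mathcal F$ is* tame *if every infinite $S\in\mathcal C$ has a finite subset $E$ such that*
$$X\in\mathcal F,\quad E\subseteq X\quad\Longrightarrow\quad h_{\mathcal F}(X)\ge m+2-\rho(S).$$

**Proposition 2.6.** *If $\mathcal F$ is tame, then $\mathcal C\cup\mathcal F$ is an extension of $\mathcal C$. If $\mathcal F$ is also maximal among admissible families, then this extension is maximal.*

*Proof.* For $X\in\mathcal F$ we have $1\le h_{\mathcal F}(X)\le c(X)\le m+1$. Put $r(X)=m+1-h_{\mathcal F}(X)$. For infinite $S\in\mathcal C$ put $r(S)=\rho(S)$.

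Each $X\in\mathcal F$ is its own tell-tale. Indeed, a proper superset of $X$ in $\mathcal F$ has a larger value of $h_{\mathcal F}$. An infinite superset $S\in\mathcal C$ has $r(S)\le m-c(X)<r(X)$.

For an infinite $S$, take the union of a tell-tale for $\rho$ and the set $E$ of Definition 2.5. The first part takes care of the infinite competitors, and the second of the finite ones. So $r$ is a ranking.

Now let $\mathcal F$ be maximal admissible, and let $\mathcal D$ extend $\mathcal C\cup\mathcal F$. By Lemma 2.2, $\mathcal D$ has no further finite member. By Lemma 2.4, it has no further infinite member either. □

Tameness can be secured by always trying the subsets of a set before the set itself.

**Proposition 2.7.** *Let $\mathcal G$ be admissible, and assume that the members of $\mathcal G\setminus\mathcal F_0$ have bounded size. Then $\mathcal G$ is included in a tame maximal admissible family.*

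*Proof.* Examine the finite sets $Z$ in increasing order of $\sum_{z\in Z}2^z$. Starting from $\mathcal G$, add each $Z$ whose addition preserves admissibility. Since chains are finite, the resulting family $\mathcal F$ is admissible, and it is maximal by construction. Write $h=h_{\mathcal F}$. Let $\lambda(Z)$ be defined like $h(Z)$, but with chains of *proper* subsets of $Z$.

Fix an infinite $S\in\mathcal C$ and put $j=\rho(S)$. Choose a tell-tale $D$ of $S$ for $\rho$ that is larger than every member of $\mathcal G\setminus\mathcal F_0$.

Consider the moment at which a set $Z\supseteq D$ is examined. None of its proper supersets has been examined yet, so those already present belong to $\mathcal G$. By their size, they belong to $\mathcal F_0$. Every member of $\mathcal C$ containing $Z$, other than $S$, has rank less than $j$. Lemma 2.3, applied with $\mathcal D=\mathcal C$, therefore shows that $Z\in\mathcal F$ in each of two cases:

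- $Z\subseteq S$ and $\lambda(Z)\le m-j-1$ (use $j+1$ in the lemma);
- $Z\not\subseteq S$ and $\lambda(Z)\le m-j$.

Consequently, for every finite $Z\supseteq D$,
$$h(Z)\ge\begin{cases}\min\{\lambda(Z)+1,\ m-j\}&\text{if }Z\subseteq S,\\ \min\{\lambda(Z)+1,\ m+1-j\}&\text{if }Z\not\subseteq S.\end{cases}\tag{1}$$

Add $m$ further elements of $S$ to $D$, one at a time, and call the result $D'$. Since $\lambda(Z\cup\{z\})\ge h(Z)$ for $z\notin Z$, the first line of (1) gives $h(D')\ge m-j$. The second line then gives
$$h(D'\cup\{y\})\ge m+1-j\qquad\text{for every }y\notin S.$$

Choose $x\in S\setminus D'$ and put $E=D'\cup\{x\}$. Let $X\in\mathcal F$ contain $E$. If $X\subseteq S$, then $h(X)\ge m-j+1>c(X)$, contrary to admissibility. So $X$ has an element $y\notin S$. Because $x\in X$, the set $X$ properly contains $D'\cup\{y\}$. Hence $h(X)\ge m+2-j$, as required. □

**Theorem 2.8.** *Every $m$-identifiable class has a maximal extension obtained by adding finite languages only.*

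*Proof.* By Lemma 2.2, $\mathcal F_0$ is admissible. Apply Proposition 2.7 to it, and then Proposition 2.6. □

**Corollary 2.9.** *For a finite family $\mathcal X$ of finite languages, $\mathcal C\cup\mathcal X$ is $m$-identifiable iff $\mathcal F_0\cup\mathcal X$ is admissible.*

*Proof.* Necessity is Lemma 2.2. For sufficiency, Propositions 2.7 and 2.6 give an extension that includes $\mathcal C\cup\mathcal X$. □

## 3 Conflicts and the Number of Maximal Extensions

Different maximal extensions arise when some languages can be added separately but not together.

**Definition 3.1.** *A* conflict *is a finite family $\mathcal X$ of finite languages that is minimal, under inclusion, with the property that $\mathcal C\cup\mathcal X$ is not $m$-identifiable.*

By Corollary 2.9, the conflicts are the minimal families $\mathcal X$ such that $\mathcal F_0\cup\mathcal X$ has an overlong chain. So a conflict is disjoint from $\mathcal F_0$ and is itself a chain. It has at most $m+2$ elements, since every chain of $m+2$ finite sets is overlong. A family of finite sets that includes $\mathcal F_0$ is admissible iff it includes no conflict.

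**Definition 3.2.** *A finite language is* pivotal *if it belongs to some conflict of which it is not the largest element.*

For $m=0$ the notion is simple. A new finite language can be added to $\mathcal C$ iff it is incomparable with every member. It is pivotal iff both it and some finite proper superset of it can be added in this way.

### 3.1 Independent Conflicts and Free Intervals

We first show when infinitely many conflicts can be resolved independently of one another.

**Lemma 3.3.** *Let $\mathcal K,\mathcal P_1,\mathcal P_2,\dots$ be pairwise disjoint families such that each $\mathcal K\cup\mathcal P_i$ is a conflict and $|\mathcal P_i|\ge2$. Assume that, for each $X\in\bigcup_i\mathcal P_i$, the members of $\bigcup_i\mathcal P_i$ that share a conflict with $X$ have bounded size. Then $\mathcal F_0\cup\mathcal K\cup\bigcup_i\mathcal P_i$ has $2^{\aleph_0}$ admissible subfamilies, no two of which have an admissible union.*

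*Proof.* List $\mathcal P_i$ in increasing order as $P_{i,1},P_{i,2},\dots$. Colour a pair $i<j$ blank if no conflict meets both $\mathcal P_i$ and $\mathcal P_j$. Otherwise choose $a,b$ such that $P_{i,a}$ and $P_{j,b}$ share a conflict. Colour the pair with $a$, $b$ and the direction of the inclusion between these two sets. There are finitely many colours, so Ramsey's theorem gives indices $i_1<i_2<\dots$ all of whose pairs have the same colour.

Suppose that this colour is not blank. If the later set is always the smaller one, then the finite set $P_{i_1,a}$ has infinitely many subsets, which is absurd. If it is always the larger one, then $P_{i_n,b}$ has at least $n-1$ subsets. This is impossible too: the sets $P_{i_n,b}$ with $n\ge2$ share conflicts with $P_{i_1,a}$, so their sizes are bounded.

Hence, after passing to this subsequence, no conflict meets two of the $\mathcal P_i$. Delete one element from each $\mathcal P_i$, and take the union of what remains with $\mathcal F_0\cup\mathcal K$. There are $2^{\aleph_0}$ ways to do so. A conflict inside such a family would be a proper subset of some conflict $\mathcal K\cup\mathcal P_i$, so each family is admissible. The union of two different ones includes some $\mathcal K\cup\mathcal P_i$. □

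Two things may prevent us from using this lemma. Its boundedness assumption may fail, and the families it produces may not be tame. The following notion accounts for both.

**Definition 3.4.** *Finite sets $B\subseteq B'$ form a* free interval *if $\mathcal F_0\cup\{Z\}$ is admissible whenever $B\subseteq Z\subseteq B'$. The class $\mathcal C$ is* loose *if, for some $N$, there are free intervals with $|B|\le N$ and $|B'|$ arbitrarily large.*

**Proposition 3.5.** *A loose class has infinitely many pivotal languages. It has $2^{\aleph_0}$ maximal extensions that add finite languages only.*

*Proof.* We construct pairwise disjoint conflicts $\mathcal P_1,\mathcal P_2,\dots$, each with at least two elements, whose members have size at most $N+2m+3$.

Suppose finitely many have been constructed. Take a free interval with $|B|\le N$ such that $B'\setminus B$ contains numbers $z_1,\dots,z_{2m+3}$ lying in none of the sets used so far. The sets
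$$B\cup\{z_1,\dots,z_s\},\qquad 1\le s\le 2m+3,$$
form a chain of unused sets. At most $m+1$ of them belong to $\mathcal F_0$. The others form an overlong chain, and so include a conflict. Since the interval is free, this conflict has at least two elements. Take it as the next $\mathcal P_i$.

The least element of each $\mathcal P_i$ is pivotal. Lemma 3.3 applies with $\mathcal K=\emptyset$. By Propositions 2.7 and 2.6, each of the resulting families lies in a maximal extension that adds finite languages only. By Lemma 2.2, no extension includes two of these families. □

**Proposition 3.6.** *If $\mathcal C$ is not loose, then:*

1. *every extension of $\mathcal C$ adds finite languages only;*
2. *every admissible family is tame;*
3. *for each finite $X$, the sets that share a conflict with $X$ have bounded size.*

*Proof.* (1) By Lemma 2.4, a new infinite language gives free intervals with a fixed lower end and arbitrarily large upper ends.

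(2) Suppose that $\mathcal F$ is admissible and that tameness fails at $S$. Put $j=\rho(S)$ and take a tell-tale $D$ of $S$ for $\rho$. Let $E$ be any finite set with $D\subsetneq E\subseteq S$. There is $X\in\mathcal F$ with $E\subseteq X$ and $h_{\mathcal F}(X)\le m+1-j$. Choose $x\in E\setminus D$ and put $B'=X\setminus\{x\}$. A chain of members of $\mathcal F_0$ inside $B'$ can be continued by $X$, so it has at most $h_{\mathcal F}(X)-1$ elements.

If $X\not\subseteq S$, choose $y\in X\setminus S$ and put $B=D\cup\{y\}$. All members of $\mathcal C$ containing $B$ have rank less than $j$, and the chains just mentioned have at most $m-j$ elements.

If $X\subseteq S$, put $B=D$. All members of $\mathcal C$ containing $B$ have rank less than $j+1$. Moreover $1\le h_{\mathcal F}(X)\le c(X)\le m-j$. So $j+1\le m$, and the chains have at most $m-j-1$ elements.

In either case Lemma 2.3, applied to $\mathcal F_0$ with $\mathcal D=\mathcal C$, shows that $B\subseteq B'$ is a free interval. Here $|B|\le|D|+1$ and $|B'|\ge|E|-1$. As $E$ can be arbitrarily large, $\mathcal C$ is loose, a contradiction.

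(3) Let $\mathcal X$ be a conflict with at least two elements, and take an overlong chain
$$Z_1\subsetneq\dots\subsetneq Z_s$$
in $\mathcal F_0\cup\mathcal X$. By minimality, a chain in $\mathcal F_0\cup\mathcal X$ that misses an element of $\mathcal X$ is not overlong. So our chain includes all of $\mathcal X$. Let $Z_a$ and $Z_b$ be the least and the largest element of $\mathcal X$. Deleting $Z_a$ leaves the top unchanged, and hence
$$s=c(Z_s)+1\le m+2.$$

We claim that $Z_p\subseteq Z_{p+1}$ is a free interval whenever $a\le p<b$. Let $Z_p\subseteq Z\subseteq Z_{p+1}$, and consider a chain through $Z$ in $\mathcal F_0\cup\{Z\}$. Let $\mathcal A$ be its part below $Z$ and $\mathcal B$ its part above $Z$, and let $Y$ be its top.

The chain $\mathcal A\cup\{Z_{p+1},\dots,Z_s\}$ misses $Z_a$. Therefore $|\mathcal A|+s-p\le s-1$, that is, $|\mathcal A|+1\le p$. The chain $\{Z_1,\dots,Z_p\}\cup\mathcal B$ misses $Z_b$, and its top is contained in $Y$. Therefore $p+|\mathcal B|\le c(Y)$. Together these give
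$$|\mathcal A|+1+|\mathcal B|\le c(Y),$$
which proves the claim.

Since $\mathcal C$ is not loose, there is a nondecreasing function $\varphi$, with $\varphi(n)\ge n$, such that $|B'|\le\varphi(|B|)$ for all free intervals. By the claim, $|Z_b|\le\varphi^{m+1}(|Z_a|)$, where the exponent denotes iteration. Thus every set sharing a conflict with $X$ has size at most $\varphi^{m+1}(|X|)$. □

### 3.2 The Dichotomy

**Theorem 3.7.** *Let $m\in\mathbb N$, let $\mathcal C$ be $m$-identifiable, and let $\mathcal P$ be its set of pivotal languages.*

1. *If $\mathcal P$ is finite, then $\mathcal C$ has at least one and at most $2^{|\mathcal P|}$ maximal extensions. All of them add finite languages only.*
2. *If $\mathcal P$ is infinite, then $\mathcal C$ has exactly $2^{\aleph_0}$ maximal extensions. Among them are $2^{\aleph_0}$ that add finite languages only.*

*Proof.* (1) Existence is Theorem 2.8. By Proposition 3.5 the class is not loose, so every extension adds finite languages only and every admissible family is tame. By Lemma 2.2 and Proposition 2.6, the maximal extensions are exactly the classes $\mathcal C\cup\mathcal F$ with $\mathcal F$ maximal admissible.

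We show that $\mathcal F\cap\mathcal P$ determines such an $\mathcal F$. Suppose that $\mathcal F$ and $\mathcal F'$ are maximal admissible, that they agree on $\mathcal P$, and that $X\in\mathcal F\setminus\mathcal F'$. Then $\mathcal F'\cup\{X\}$ includes a conflict containing $X$. The set $X$ is not pivotal, so it is the largest element of this conflict. The other elements are pivotal and belong to $\mathcal F'$, hence to $\mathcal F$. So $\mathcal F$ includes a conflict, a contradiction.

(2) Extensions are countable, so there are at most $2^{\aleph_0}$ of them. By Proposition 3.5 we may assume that $\mathcal C$ is not loose.

Choose infinitely many distinct pivotal languages, each with a conflict witnessing that it is pivotal. We extract a sunflower from these conflicts in the usual way. Passing to a subsequence, write them as
$$X_{i,1}\subsetneq\dots\subsetneq X_{i,t},$$
with the same $t$ for all $i$ and with the chosen language always in the same position $a<t$. Passing to a further subsequence, we may assume that in each position the sets are either all equal or all distinct.

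In position $a$ they are distinct. If they are distinct in one position, then they are distinct in every higher position, because a finite set has only finitely many subsets. Let $\mathcal K$ consist of the sets in the constant positions, and let $\mathcal P_i$ be the rest of the $i$-th conflict. Then $|\mathcal P_i|\ge2$. Each finite set belongs to at most $t$ of the $\mathcal P_i$, so one more passage to a subsequence makes them pairwise disjoint.

By Proposition 3.6(3), Lemma 3.3 applies. Enlarge each of the resulting families to a maximal admissible family, by adding finite sets one at a time. By Proposition 3.6(2) these families are tame, and by Proposition 2.6 they give maximal extensions. No two of these extensions coincide, by Lemma 2.2. □

**Corollary 3.8** (the conjecture of de Jongh and Vargas-Sandoval). *A class that is finitely identifiable from positive data has either finitely many or continuum many maximal extensions, where the extensions need not have recursive learners.*

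It makes no difference if only recursive languages, or only finite languages, are admitted. By Lemma 2.4 and Corollary 2.9, a class with any proper extension can be extended by a finite language. So maximality has the same meaning under these conventions, and Theorem 3.7 supplies all the extensions that are needed.

**Example 3.9.** Table 1 gives four cases with $m=0$. In the third, infinitely many languages can be added, yet there is just one decision to make: we add either $\{0\}$ or all the pairs containing $0$.

| class | pivotal languages | maximal extensions |
|---|---|---|
| $\{\mathbb N\}$ | none | $1$ |
| all $\{n\}$ with $n\ge2$ | $\{0\},\{1\}$ | $2$ |
| all pairs of positive integers | $\{0\}$ | $2$ |
| $\{\{0\}\}$ | all nonempty finite sets of positive integers | $2^{\aleph_0}$ |

Table 1: Pivotal languages and the number of maximal extensions

### 3.3 Sharpness

For finite identification, the dichotomy is the only restriction on the number of maximal extensions.

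**Theorem 3.10.** *For every integer $n\ge1$ there is a $0$-identifiable class, of languages with at most three elements, that has exactly $n$ maximal extensions.*

*Proof.* For $n=1$ take all singletons. For $n\ge2$ write $n-1=\sum_{i\in I}2^i$ and put $k=\max I$. Choose distinct numbers $v_0,\dots,v_k,\ell,o,s,t$, and let $V=\{v_0,\dots,v_k\}$. Define a graph on $V\cup\{\ell\}$ by joining each $v_i$ with $i\in I$ to $\ell$ and to all $v_j$ with $j<i$. Since $k\in I$, no vertex is isolated. Let $\mathcal C$ consist of:

- the non-adjacent pairs of vertices, and the triangles;
- the sets $e\cup\{t\}$, for edges $e$;
- the sets $\{o,t\}$ and $\{o,\ell,s\}$, and $\{s,x\}$ for $x\in V\cup\{t\}$;
- the singletons of all numbers other than the chosen ones.

These are finite and pairwise incomparable, so $\mathcal C$ is $0$-identifiable.

Let $Z$ be a finite set containing no member of $\mathcal C$. Then $Z$ consists of chosen numbers. If $s\in Z$, then $Z\subseteq\{o,\ell,s\}$. If $t\in Z$, then $Z$ consists of $t$ and at most one vertex, so it lies in some $e\cup\{t\}$. If neither $s$ nor $t$ is in $Z$, then $Z\setminus\{o\}$ is empty, a vertex or an edge. It follows that the finite sets incomparable with all members of $\mathcal C$ are exactly
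$$\{o,v\}\quad(v\in V)\qquad\text{and}\qquad e\cup\{o\}\quad(e\text{ an edge}).$$
There are finitely many of them. By the proof of Theorem 3.7(1), the maximal extensions correspond to the maximal antichains of these sets.

Such an antichain is determined by the set $U$ of those $v\in V$ for which it omits $\{o,v\}$. Indeed, it must contain $e\cup\{o\}$ precisely for the edges $e\subseteq U\cup\{\ell\}$. The antichain so described is maximal iff every vertex of $U$ has a neighbour in $U\cup\{\ell\}$. This holds iff $U$ is empty or its vertex of largest index is some $v_i$ with $i\in I$. There are $1+\sum_{i\in I}2^i=n$ such sets $U$. □

It is essential that $m$ is finite. Mind changes can also be bounded by an ordinal $\alpha$ (Freivalds & Smith, 1993), which corresponds to rankings with ordinal values at most $\alpha$ (Luo & Schulte, 2006).

**Proposition 3.11.** *For an infinite ordinal $\alpha$, no class is maximal among those having a ranking with values at most $\alpha$.*

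*Proof.* The empty class is not maximal. Otherwise let $r$ be such a ranking of $\mathcal C$, and let $S$ be a member of least rank. A tell-tale $D$ of $S$ lies in no other member. If $S\ne\mathbb N$, put $X=D\cup\{y\}$ for some $y\notin S$. If $S=\mathbb N$, put $X=D$. In both cases $X\notin\mathcal C$, and the only possible member containing $X$ is $\mathbb N$.

Give $X$ rank $1$, give $\mathbb N$ rank $0$ if it is a member, and give each other member $T$ the rank $2+r(T)\le2+\alpha=\alpha$. The set $X$ is its own tell-tale. The old tell-tales still work, except that the one for $\mathbb N$ needs an additional element outside $X$. So $\mathcal C\cup\{X\}$ has a ranking with values at most $\alpha$. □

## 4 Maximality and Fastest Learning

From now on $m=0$. The fastest learner for a class answers at the first moment when the data contain a DFTT (Gierasimczuk, 2010, Section 6.4). Enlarging the class can only postpone this moment. We show that a class can be made maximal with almost no postponement.

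**Definition 4.1.** *For a $0$-identifiable class $\mathcal C$, let $\mathcal M$ be the family of inclusion-minimal sets among the finite sets incomparable with every member of $\mathcal C$. Put $\mathcal C^*=\mathcal C\cup\mathcal M$.*

**Theorem 4.2.** *The class $\mathcal C^*$ is a maximal extension of $\mathcal C$. If $D$ is a DFTT of $S$ in $\mathcal C$ and $x\in S\setminus D$, then $D\cup\{x\}$ is a DFTT of $S$ in $\mathcal C^*$. Hence, on any text for a member of $\mathcal C$, the fastest learner for $\mathcal C^*$ needs at most one more distinct datum than the fastest learner for $\mathcal C$.*

*Proof.* Suppose that $M\in\mathcal M$ contains $D\cup\{x\}$, and choose $y\in M\setminus S$. The set $D\cup\{y\}$ lies in no member of $\mathcal C$, because $D$ is a DFTT of $S$. It contains no member, because $M$ contains none. It is a proper subset of $M$, as it omits $x$. This contradicts the minimality of $M$. So $D\cup\{x\}$ is a DFTT in $\mathcal C^*$.

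The class $\mathcal C^*$ is an antichain, so each of its finite members is its own DFTT. Thus $\mathcal C^*$ is $0$-identifiable. The statement about fastest learners follows: once the data contain a DFTT of $S$ in $\mathcal C$, either they exhaust $S$, or the next new datum suffices.

Finally, suppose that a new language $T$ could be added to $\mathcal C^*$, with DFTT $Z$. Then $Z$ lies in no member of $\mathcal C^*$. It also contains none, since $T$ contains none. So $Z$ is incomparable with every member of $\mathcal C$, and therefore contains a member of $\mathcal M$, a contradiction. □

The cost in computation is much higher. Recall that an indexed family $(S_i)_{i\in\mathbb N}$ is one in which membership is decidable uniformly in $i$. It has a recursive finite learner iff a DFTT of $S_i$ can be computed from $i$ (Mukouchi, 1992). We then call it *recursively identifiable*. For an oracle $A$, we call a class *$A$-identifiable* if it has an indexing for which both membership and the DFTTs can be computed from $A$. Let $K$ be the Halting Problem.

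**Theorem 4.3.** *For an oracle $A$ the following are equivalent:*

1. *every recursively identifiable class has an $A$-identifiable maximal extension;*
2. *$A$ computes $K$.*

*The implication from (1) to (2) is witnessed by a single class that has a recursive fastest learner.*

*Proof.* (2)$\Rightarrow$(1). Let $(S_i)$ index $\mathcal C$, with computable DFTTs $D_i$. With the oracle $K$ we can decide whether a finite set $Z$ lies in some $S_i$, and if so find such an $i$. Since $\mathcal C$ is an antichain, $Z$ is then a member of $\mathcal C$ iff $S_i=Z$, which $K$ also decides. By testing all subsets of a given finite set, we can therefore decide its membership in $\mathcal M$.

Index $\mathcal C^*$ by using $2i$ for $S_i$. Use $2i+1$ for the $i$-th finite set if it belongs to $\mathcal M$, and for $S_0$ otherwise. Members of $\mathcal M$ are their own DFTTs. For $S_i$, ask the oracle whether $S_i=D_i$. If so, output $D_i$. If not, output $D_i$ together with the least element of $S_i\setminus D_i$. By Theorem 4.2 this is a DFTT in $\mathcal C^*$.

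(1)$\Rightarrow$(2). We adapt the class in Theorem 6.4.9 of Gierasimczuk (2010). Let $\langle\cdot,\cdot\rangle$ be a recursive pairing function. Let $\mathcal C$ consist of $\{0,1\}$ and the languages
$$S_i=\{2i+2\}\cup\{2\langle i,t\rangle+3\mid\text{machine }i\text{ halts on }i\text{ in exactly }t\text{ steps}\}.$$
This is an indexed family of pairwise disjoint languages, and the first datum reveals the index. So the fastest learner is recursive.

Let $\mathcal D$ be an $A$-identifiable maximal extension. If $i\notin K$, then $\{2i+2\}\in\mathcal D$, and the only DFTT of this language is the language itself.

If $i\in K$, consider $Z=\{0,2i+2\}$. Each proper subset of $Z$ is a proper subset of a member of $\mathcal C$, so it does not belong to $\mathcal D$. If $Z$ lay in no member of $\mathcal D$, it would be incomparable with all members and could be added. Hence $Z$ lies in a member of $\mathcal D$, which differs from $S_i$. Thus $\{2i+2\}$ lies in two members and is not a DFTT of any.

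It follows that $i\notin K$ iff $\{2i+2\}$ occurs among the DFTTs that $A$ computes for $\mathcal D$. So both $K$ and its complement are recursively enumerable in $A$, and $A$ computes $K$. □

The same class shows that the extra datum in Theorem 4.2 cannot be saved. For $i\in K$, the sample $\{2i+2\}$ is conclusive in $\mathcal C$ but in none of its maximal extensions.

## 5 Conclusions and Perspectives

For learners that need not be recursive, and for each finite bound on mind changes, every identifiable class can be completed to a maximal one. The number of completions is finite if there are finitely many pivotal languages, and is $2^{\aleph_0}$ otherwise. For finite identification the possible numbers are exactly $1,2,3,\dots$ and $2^{\aleph_0}$. In that case one completion costs at most one extra datum, and the Halting Problem is the weakest oracle that always supplies an effective completion.

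The dichotomy does not carry over to the counting of recursively identifiable extensions. The class $\{\{0\}\}$ has exactly $\aleph_0$ maximal extensions of that kind: there are only countably many indexed families, and for each $k\ge1$ we may add all $k$-element sets of positive integers.

Two questions remain open. We have not determined which finite numbers of maximal extensions occur for $m\ge1$. Nor have we characterized the individual classes that have a recursively identifiable maximal extension. Theorem 4.3 shows that having a recursive fastest learner is not sufficient.
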